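\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}
\newcommand{\pospart}[1]{\left\vert\,{#1}\,\right\vert_+}

\begin{document}

\begin{flushleft}
{\Large\bfseries A short proof of the inter- and intra-order constraints on integrated effect information}

\bigskip
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}
In integrated information theory, the integrated effect information of a mechanism $M$ over a purview $Z$ measures what is lost when the pair is cut into parts. For systems of binary, conditionally independent units in a fixed state, Zaeemzadeh and Tononi proved that it is at most $|M||Z|$. They also proved two theorems that keep overlapping mechanisms from reaching this maximum together. We derive both theorems from one observation: at the maximum, every purview unit is an AND gate on $M$, up to the labeling of states. Each theorem then takes a few lines and comes out in a stronger form. The proof needs no extremal system, no binomial sums, and no comparison between partitions. It also shows that at most $N$ mechanisms in a system of $N$ units reach the maximum on the effect side, and that this count is sharp.

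\section*{Author summary}
A set of units can have a maximally integrated effect on another unit only by controlling it completely. The target must take one value when the set is in its current state, and the opposite value in every other case. The controlling set can then be read off from the target's update rule, so a unit has at most one such set. We show that this accounts for the known trade-offs between the effects of nested mechanisms, and between those of mechanisms of equal size.

\section{Introduction}
\label{sec:intro}
Integrated information theory (IIT) seeks to account for consciousness through the causal powers that a physical system has over itself \cite{IIT4}. Each subset of units, or \emph{mechanism}, is tested against each subset on which it may act, or \emph{purview}. The integrated effect information $\varphi_e$ records how much of this action is lost under a partition \cite{IIT4,Barbosa}. Its definition involves an optimization over states and another over partitions, which makes general statements about it look hard to obtain.

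Zaeemzadeh and Tononi \cite{ZT} obtained three such statements. Their Theorem~1 bounds the integrated cause and effect information of a mechanism $M$ over a purview $Z$ by $|M||Z|$. The other two make up their main conclusion, that overlapping mechanisms cannot all meet this bound. Their Theorem~2, the \emph{inter-order constraint}, says that two strictly nested mechanisms cannot both meet it over intersecting effect purviews. Their Theorem~3, the \emph{intra-order constraint}, concerns $N$ units and a size $1<K<N$. If every mechanism of size $K$ fixes its own next state with certainty, then none of them has $\varphi_e=K^2$ over itself. Marshall et al.\ \cite{Marshall} proved the counterpart of the first theorem for whole systems, and Mayeux \cite{Mayeux} recently complemented the upper bounds of \cite{ZT} with lower bounds for an explicit family. We know of no proof of the two constraints other than the one in \cite{ZT}.

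There, the constraints are proved separately. The inter-order proof bounds an unconstrained probability from below, splits the second purview into shared and unshared units, and estimates the two contributions. The intra-order proof builds an extremal transition matrix and expresses its repertoires through two families of binomial sums. It then rewrites the loss under a partition as an average over severed connections, and compares self-connections with lateral ones to show that the complete partition is not the minimizing one.

Here, both arguments are replaced by the equality case of the bound $|M||Z|$. The starting point is not new. The counting inequality behind the bound comes from \cite[Lemmas~1 and~2]{ZT} and \cite[Theorem~1]{Marshall}, and the proof of the latter notes that it is tight when the discarded terms vanish. It is also observed in \cite{ZT} that equality forces certain transition probabilities to be $1$, and that mechanisms which fix the same unit must agree on its value. Our contribution is to use the fact that equality forces all the \emph{remaining} transition probabilities to be $0$. These zeros identify the mechanism, and both constraints follow. Everything we need is proved from the definitions.

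\subsection{Outline}
Section~\ref{sec:mechanism} gives the definitions and the results. Our Theorems~1--3 contain the theorems with the same numbers in \cite{ZT}.
\begin{itemize}
\item Section~\ref{subsec:single} states the bound for one mechanism and the lemma on its equality case.
\item Section~\ref{subsec:inter} gives the inter-order constraint, without the assumption of nesting.
\item Section~\ref{subsec:intra} gives the intra-order constraint, with the conclusion extended to every mechanism of at least two units and every purview.
\end{itemize}
Section~\ref{sec:discussion} discusses the scope of the argument. The complete proofs are in S3 Appendix. S1 Appendix and S2 Appendix treat variants and are not used in those proofs.

\section{Upper bounds for mechanism integrated information}
\label{sec:mechanism}
We work in the setting of \cite{ZT}. A system $S$ has $N$ binary units, state space $\Omega_S$, and a fixed current state $s^\circ$. The units update independently given the state of the system. We write $p(z_i\mid s)$ for the probability that unit $Z_i$ takes the value $z_i$ one step after state $s$. Mechanisms $M$ and purviews $Z$ are nonempty subsets of $S$, and the state $m$ of a mechanism is the restriction of $s^\circ$ to $M$.

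For a set $A\subseteq S$ in any state $a$, let $[a]$ be the set of the $2^{N-|A|}$ system states that extend $a$. In particular, $[a]=\Omega_S$ when $A$ is empty. The effect repertoire averages over this set, one purview unit at a time:
\begin{equation}
\label{eq:repertoire}
\pi_e(z_i\mid a)=2^{|A|-N}\sum_{s\in[a]}p(z_i\mid s),
\qquad
\pi_e(z\mid a)=\prod_{Z_i\in Z}\pi_e(z_i\mid a).
\end{equation}
A partition $\theta$ leaves each $Z_i\in Z$ connected to a subset $M_i\subseteq M$, whose state $m_i$ is the restriction of $m$. The partitioned repertoire and the number of severed connections are
\begin{equation}
\label{eq:partition}
\pi_e^\theta(z\mid m)=\prod_{Z_i\in Z}\pi_e(z_i\mid m_i),
\qquad
\mathcal N(\theta)=\sum_{Z_i\in Z}\bigl(|M|-|M_i|\bigr).
\end{equation}
The \emph{complete} partition has every $M_i$ empty. It is always valid in IIT, and it is the only valid cut when $|M|=1$ \cite{Barbosa}.

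On the cause side, the roles of $(M,m)$ and $(Z,z)$ in Eqs~\eqref{eq:repertoire} and \eqref{eq:partition} are exchanged. The cause repertoire is $\pi_c(z\mid m)=\pi_e(m\mid z)/\sum_{y}\pi_e(m\mid y)$, where $y$ runs over the states of $Z$; cause quantities are defined when this denominator is nonzero. The integrated effect and cause information are
\begin{equation}
\label{eq:phi}
\varphi_e(m,Z)=\pi_e(z\mid m)\pospart{\log_2\frac{\pi_e(z\mid m)}{\pi_e^\theta(z\mid m)}},
\qquad
\varphi_c(m,Z)=\pi_c(z\mid m)\pospart{\log_2\frac{\pi_e(m\mid z)}{\pi_e^\theta(m\mid z)}},
\end{equation}
where $|x|_+=\max\{x,0\}$. The first factor is called the \emph{selectivity}. If it vanishes, the value is $0$.

IIT prescribes the state and the partition in Eq~\eqref{eq:phi}. The effect state $z'_e$ maximizes $\pi_e(z\mid m)\log_2(\pi_e(z\mid m)/\pi_e(z;M))$, where $\pi_e(z;M)$ is the mean of $\pi_e(z\mid\cdot)$ over the states of $M$. The cause state $z'_c$ maximizes $\pi_c(z\mid m)\log_2(\pi_e(m\mid z)/\pi_e(m;Z))$. The partition is a valid one that minimizes the value divided by $\mathcal N(\theta)$. Our proofs of Theorems~1--3 work for every choice of state and partition, so these prescriptions and the handling of ties play no part in them.

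\subsection{Single mechanism}
\label{subsec:single}
When $\pi_e(z\mid m)>0$, substituting Eqs~\eqref{eq:repertoire} and \eqref{eq:partition} gives
\begin{equation}
\label{eq:key}
\log_2\frac{\pi_e(z\mid m)}{\pi_e^\theta(z\mid m)}
=\mathcal N(\theta)+\sum_{Z_i\in Z}\log_2
\frac{\sum_{s\in[m]}p(z_i\mid s)}{\sum_{s\in[m_i]}p(z_i\mid s)}
\;\overset{(a)}{\le}\;\mathcal N(\theta)
\;\overset{(b)}{\le}\;|M||Z|.
\end{equation}
This is the counting argument of \cite{ZT,Marshall}, written so that the slack stays visible. It yields the bound for one mechanism.

\begin{restatable}{Theorem}{thmsingle}
\label{thm:single}
Every mechanism $M$ and purview $Z$ satisfy $\varphi_e(m,Z)\le|M||Z|$ and $\varphi_c(m,Z)\le|M||Z|$.
\end{restatable}

Call $M$ \emph{maximal over} $Z$ if $\varphi_e(m,Z)=|M||Z|$. Say that a mechanism $\bar M$ \emph{determines} a unit $Z_i$ if $\pi_e(\,\cdot\mid\bar m)$ gives probability $1$ to one of the two values of $Z_i$. The following is our only lemma.

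\begin{restatable}{Lemma}{lemand}
\label{lem:and}
Let $M$ be maximal over $Z$, with effect state $z$, and let $Z_i\in Z$. Then $p(z_i\mid s)=1$ for $s\in[m]$, and $p(z_i\mid s)=0$ for $s\notin[m]$. Consequently, $M$ determines $Z_i$, and every mechanism that determines $Z_i$ contains $M$.
\end{restatable}

In words, $Z_i$ is an AND gate that tests whether all units of $M$ are in their current states. The ones come from the selectivity, and the zeros come from equality in (a) and (b). A maximal mechanism is therefore the \emph{least} mechanism that determines any one of its purview units.

\subsection{Inter-order constraints}
\label{subsec:inter}
A family of sets has at most one least member. Hence two different mechanisms cannot be maximal over purviews that share a unit.

\begin{restatable}{Theorem}{thminter}
\label{thm:inter}
Suppose that $\varphi_e(m,Z)=|M||Z|$. Then $\varphi_e(\bar m,\bar Z)<|\bar M||\bar Z|$ for every mechanism $\bar M\ne M$ and every purview $\bar Z$ that meets $Z$.
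\end{restatable}

The cases $\bar M\subsetneq M$ and $\bar M\supsetneq M$ are Theorem~2 of \cite{ZT}. It is deduced there that, for $N>1$, the $2^N-1$ mechanisms cannot all be maximal. Without the nesting assumption, we get the exact count.

\begin{restatable}{Corollary}{corcount}
\label{cor:count}
At most $N$ mechanisms are maximal over some effect purview. For every $N$, some system attains this number.
\end{restatable}

\subsection{Intra-order constraints}
\label{subsec:intra}
Now suppose that all mechanisms of some size $K<N$ determine their own units. Each unit is then determined by mechanisms that have only that unit in common. This leaves no room for a least determining mechanism of two or more units.

\begin{restatable}{Theorem}{thmintra}
\label{thm:intra}
Let $1\le K<N$. Suppose that the effect repertoire of every mechanism of size $K$ over itself gives probability $1$ to some state. Then $\varphi_e(m,Z)<|M||Z|$ for every mechanism with $|M|\ge2$ and every purview $Z$. In particular, if $1<K<N$, then $\varphi_e(m,M)<K^2$ whenever $|M|=K$.
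\end{restatable}

The last sentence is Theorem~3 of \cite{ZT}.

\section{Discussion and future directions}
\label{sec:discussion}
The inter- and intra-order constraints have a common source. Maximality fixes the whole update rule of each purview unit, and that rule names the mechanism. Mechanisms thus compete for effect purview units, whatever their sizes and whether or not they overlap one another. The cause side behaves differently, as S1 Appendix shows.

The longer proof of Theorem~3 in \cite{ZT} has by-products that are not part of its statement: an explicit transition matrix, and a short list of candidate partitions for that matrix. They are used in the numerical experiments of that paper, and our argument does not supply them. We also do not treat the bounds for relations. Whether the numerical bound of \cite{ZT} on the sum over all mechanisms holds for every system is not settled here. A version of Lemma~\ref{lem:and} for nearly maximal mechanisms could be a first step, since Eq~\eqref{eq:key} gives the slack exactly.

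\section*{Supporting information}
\paragraph*{S1 Appendix.} {\bf Integrated cause information.} A counterexample to the direct cause analogues of the two constraints under a stated tie rule, and an intra-order statement that does hold.
\paragraph*{S2 Appendix.} {\bf Using other difference measures.} The effect-side results for three variants of Eq~\eqref{eq:phi}.
\paragraph*{S3 Appendix.} {\bf Proofs.}

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Integrated cause information}
Theorems~2 and~3 of \cite{ZT} are stated for $\varphi_e$. The first appendix of that paper adds that they carry over to $\varphi_c$. This needs a qualification.

In the example below, ties between minimizing partitions are resolved toward the larger unnormalized value. This convention is what lets a mechanism of two or more units attain $|M||Z|$ at all. Indeed, by Eq~\eqref{eq:key}, attainment requires the complete partition to be a minimizer with the largest possible normalized value, $1$, and then all valid partitions tie.

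\begin{Example}
Let $N\ge3$, let each unit become $1$ exactly when all units are $0$, and let $s^\circ$ be the all-one state. With the convention above, $\varphi_c(m,Z)=|M||Z|$ for every $M$ and $Z$. Moreover, every cause and effect selectivity equals $1$.
\end{Example}
\begin{proof}
We have $\pi_e(m\mid z)>0$ exactly when $z$ is all-zero. So this state is $z'_c$, and its selectivity is $1$. In Eq~\eqref{eq:key} with the roles exchanged, only the all-zero system state contributes to the sums, so every fraction is $1$. Each partition therefore has value $\mathcal N(\theta)$, all of them tie, and the complete one is selected. On the effect side, a single unit in state $1$ forces every unit to become $0$.
\end{proof}

Thus the inter-order constraint fails for $\varphi_c$ under this convention. So does the intra-order constraint, whether its hypothesis is placed on the cause selectivity or on the effect selectivity. The latter constraint does hold, under any tie rule, if the hypothesis is placed on the forward probability inside the logarithm.

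\begin{Proposition}
Let $1<K<N$. Suppose that, for every mechanism $\bar M$ of size $K$, some state $\bar z$ of the same units has $\pi_e(\bar m\mid\bar z)=1$. Then $\varphi_c(m,M)<K^2$ whenever $|M|=K$.
\end{Proposition}
\begin{proof}
Suppose that $\varphi_c(m,M)=K^2$, with cause state $z$. Fix a unit of $M$, and let $g(s)$ be the probability that it takes its current value one step after $s$. Equality holds in (a) and (b) with the roles exchanged, so $g=0$ outside $[z]$. Since $1<K<N$, the unit lies in another mechanism $\bar M\ne M$ of size $K$, and $g=1$ on $[\bar z]$ by hypothesis. Hence $[\bar z]\subseteq[z]$. This forces $M\subseteq\bar M$, a contradiction.
\end{proof}

\section{Using other difference measures}
Three alternative measures are considered in \cite{ZT}. We discuss them on the effect side. Write $P=\pi_e(\,\cdot\mid m)$ and $Q=\pi_e^\theta(\,\cdot\mid m)$.

\subsection{Absolute informativeness}
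Replace the positive part by the absolute value. As noted in \cite{ZT}, the new case $P(z)<Q(z)$ gives only small values: they are at most $P(z)\log_2(1/P(z))<1\le|M||Z|$. The bound and its equality case are unaffected, so Lemma~\ref{lem:and} and Theorems~1--3 hold.

\subsection{Point-wise mutual information}
Drop the selectivity. The bound still follows from Eq~\eqref{eq:key}. The last sentence of Theorem~\ref{thm:intra} also stands, because the selectivity there is $1$ by hypothesis. However, contrary to a remark in \cite{ZT}, the inter-order constraint fails under the tie rule of S1 Appendix. Take two units in state $11$, each computing the AND of both, and let $Z$ be one unit. For every mechanism the effect state is $1$, and the fraction in Eq~\eqref{eq:key} is $1$ for every partition. So all three mechanisms attain $|M||Z|$.

\subsection{Kullback--Leibler divergence}
The divergence $D_{KL}(P\,\|\,Q)$ is the $P$-average of the left side of Eq~\eqref{eq:key}, so it is at most $|M||Z|$. If it equals $|M||Z|$, then (a) and (b) are equalities for every $z$ with $P(z)>0$. For each such $z$, every $p(z_i\mid\cdot)$ vanishes outside $[m]$. This cannot hold for both values of a unit, because $[m]\ne\Omega_S$. Hence $P$ is concentrated on one state, and the conclusion of Lemma~\ref{lem:and} holds for that state. Theorems~\ref{thm:inter} and~\ref{thm:intra} follow by the same proofs.

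\section{Proofs}

\subsection{Single mechanism}

\thmsingle*
\begin{proof}
We may assume that the selectivity is positive. Then every numerator in the sum in Eq~\eqref{eq:key} is positive, and it is at most its denominator because $[m]\subseteq[m_i]$. By Eq~\eqref{eq:repertoire}, the ratio $\pi_e(z_i\mid m)/\pi_e(z_i\mid m_i)$ is $2^{|M|-|M_i|}$ times this fraction. Taking logarithms and summing gives the identity in Eq~\eqref{eq:key} and inequality (a). Inequality (b) follows from Eq~\eqref{eq:partition}. The selectivity is at most $1$, so $\varphi_e(m,Z)\le|M||Z|$.

Eq~\eqref{eq:key} holds for arbitrary states $m$ and $z$ with $\pi_e(z\mid m)>0$. Since $\pi_c(z\mid m)>0$ implies $\pi_e(m\mid z)>0$, exchanging the roles gives the bound on $\varphi_c$.
\end{proof}

\lemand*
\begin{proof}
Maximality requires selectivity $1$ and equality in both (a) and (b). Selectivity $1$ makes the average of $p(z_i\mid\cdot)$ over $[m]$ equal to $1$, so $p(z_i\mid\cdot)=1$ on $[m]$. Thus $M$ determines $Z_i$. Equality in (b) gives $M_i=\varnothing$, that is, $[m_i]=\Omega_S$. Equality in (a) then says that $p(z_i\mid\cdot)$ has the same sum over $[m]$ as over $\Omega_S$, so it is $0$ outside $[m]$.

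Now let $\bar M$ determine $Z_i$. The average of $p(z_i\mid\cdot)$ over $[\bar m]$ is $0$ or $1$. It is not $0$, because $s^\circ$ lies in both $[\bar m]$ and $[m]$. So it is $1$, and $[\bar m]\subseteq[m]$. If some unit of $M$ were outside $\bar M$, flipping it in $s^\circ$ would give a state in $[\bar m]\setminus[m]$. Hence $M\subseteq\bar M$.
\end{proof}

\subsection{Inter-order constraints}

\thminter*
\begin{proof}
Otherwise, by Theorem~\ref{thm:single}, $\bar M$ is maximal over $\bar Z$. Take a unit in $Z\cap\bar Z$. By Lemma~\ref{lem:and}, both mechanisms determine it, and so each contains the other. This contradicts $\bar M\ne M$.
\end{proof}

\corcount*
\begin{proof}
For each such mechanism, choose a purview over which it is maximal. These purviews are nonempty, and they are pairwise disjoint by Theorem~\ref{thm:inter}, so there are at most $N$. If every unit copies its own state, each of the $N$ single-unit mechanisms has $\varphi_e=1\cdot\log_2 2=1$ over itself.
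\end{proof}

\subsection{Intra-order constraints}

\thmintra*
\begin{proof}
Take a unit $Z_i\in Z$ and a unit $U\in M$ other than $Z_i$. Since $K<N$, some mechanism of size $K$ contains $Z_i$ and omits $U$. By hypothesis it determines $Z_i$, yet it does not contain $M$. By Lemma~\ref{lem:and}, $M$ is not maximal over $Z$, so the inequality of Theorem~\ref{thm:single} is strict.
\end{proof}

\end{document}
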